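# Linear Perturbations and the Differentiability Theorems of Alexandrov and Mignot

Claude

*Autonomous unpublished manuscript*

Let $n\ge2$. We show that a lower semicontinuous function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is twice differentiable at almost every point of its domain as soon as $f+\alpha$ is quasiconvex for three non-collinear linear forms $\alpha$. A multi-valued operator $A$ whose domain is dense in an open set $\Omega\subset\mathbb R^n$ is differentiable at almost every point of $\Omega\cap\operatorname{dom}A$ as soon as $A+\alpha$ is quasimonotone for four vectors $\alpha$, no three of which are collinear. Neither number can be lowered, and we determine all the sets of perturbations that force these conclusions.

## 1. Introduction

Aussel-Corvellec-Lassonde [4] derived the subdifferential characterization of convexity from that of quasiconvexity by means of two parallel facts. A function $f$ is convex when all its linear perturbations $f+\alpha$ are quasiconvex, and an operator $A$ is monotone when all its translates $A+\alpha$ are quasimonotone. It was later found that, under mild assumptions, a straight line of perturbations is enough: see Hadjisavvas [12] for operators and Khanh-Lassonde [15] for functions. A bounded set is not enough. For instance, the perturbations in a ball define the larger class of robustly quasiconvex functions, studied by Phu-An [19], Barron-Goebel-Jensen [6] and Bui-Khanh-Tran [7].

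This suggests a different question: how many perturbations are needed to recover the *regularity* that comes with convexity and monotonicity? On $\mathbb R^n$, convex functions are twice differentiable almost everywhere (Alexandrov [2]), and maximal monotone operators are differentiable almost everywhere in their domains (Mignot [18]). With a single perturbation much less is available. Quasiconvex functions are once differentiable almost everywhere (Crouzeix [10]), and suitable quasimonotone operators are generically single-directional (Aussel-Eberhard [5]). We know of no earlier version of the theorems of Alexandrov and Mignot for a bounded set of perturbations, even a ball.

We answer the question for every set of perturbations in every dimension $n\ge2$. Leave aside the sets whose closure contains a line, which lead back to the classical theorems. Then Mignot's theorem holds, on open sets in which the domain is dense, exactly when there are *four* perturbations no three of which are collinear (Theorem 4.1). Alexandrov's theorem holds for lower semicontinuous functions exactly when there are *three* non-collinear perturbations (Theorem 4.3). In all the other cases there are examples for which differentiability fails at every point. The two numbers do not depend on the dimension, and they differ, so the parallel between functions and operators observed in [4] ends here.

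Continuity almost everywhere follows by triangulation, since a vector is determined by the directions of three non-collinear translates. Differentiability cannot be obtained in this way, because the direction of a quasimonotone map may be nowhere differentiable. Instead, we show that each quasimonotone translate gives a family of inequalities of Burgers type, and that three such families together form an elliptic system with measure data. A geometric argument then turns the integral estimates for this system into pointwise ones.

## 2. Perturbations in a prescribed set

We work in the Euclidean space $\mathbb R^n$, $n\ge2$, identified with its dual. The open ball of center $x$ and radius $r$ is $B_r(x)$, and $B_r=B_r(0)$. Null sets refer to Lebesgue measure. The letters $c,C$ denote positive constants which may change from line to line.

A function is *quasiconvex* if its sublevel sets are convex. A multi-valued operator $A:\mathbb R^n\to\mathbb R^n$, with domain $\operatorname{dom}A=\{x\mid A(x)\neq\emptyset\}$, is *quasimonotone* if
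$$p\in A(x),\quad q\in A(y),\quad \langle p,y-x\rangle>0\quad\Longrightarrow\quad\langle q,y-x\rangle\ge0 .$$
Given $S\subset\mathbb R^n$, we call $f$ *$S$-quasiconvex* if $f+\alpha:=f+\langle\alpha,\cdot\rangle$ is quasiconvex for all $\alpha\in S$. We call $A$ *$S$-quasimonotone* if $A+\alpha$ is quasimonotone for all $\alpha\in S$. A violation of quasimonotonicity consists of two strict inequalities. Hence $S$-quasimonotonicity is preserved when $S$, or the graph of $A$, is replaced by its closure.

Suppose that $A(x)=\{p\}$, and put
$$\omega(r)=\sup\{|q-p|\mid y\in B_r(x),\ q\in A(y)\}.$$
We say that $A$ is *continuous* at $x$ if $\omega(r)\to0$ as $r\to0$, and *calm* at $x$ if $\omega(r)=O(r)$. It is *differentiable* at $x$ if, for some matrix $M$,
$$\sup\{|q-p-M(y-x)|\mid y\in B_r(x),\ q\in A(y)\}=o(r).$$
All three notions include single-valuedness at $x$. A function $f$ is *twice differentiable* at $x$ if $f(y)=Q(y)+o(|y-x|^2)$ for a polynomial $Q$ of degree at most two.

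**Proposition 2.1.** *Let $A$ be $\{\alpha_1,\alpha_2\}$-quasimonotone. Then $A$ is continuous at almost every point $x$ for which there is $p\in A(x)$ with $p+\alpha_1$, $p+\alpha_2$ linearly independent. Consequently, if $S$ contains three non-collinear points, every $S$-quasimonotone operator is continuous at almost every point of its domain.*

**Proof.** Let $N_i$ be the operator whose graph is the closure of
$$\{(x,q/|q|)\mid q\in A(x)+\alpha_i,\ q\ne0\}.$$
It is quasimonotone. For $d\in\mathbb Q^n\setminus\{0\}$, consider the set of points $x$ such that $\langle\nu,d\rangle>0>\langle\nu',d\rangle$ for some $\nu,\nu'\in N_i(x)$. This set is $\sigma$-compact, and by quasimonotonicity it meets each line parallel to $d$ at most once. It is therefore null. Thus, for almost every $x$, each of $N_1(x)$ and $N_2(x)$ has at most one element.

Take such an $x$, and $p$ as in the statement. Let $y_k\to x$ and $q_k\in A(y_k)$. If a subsequence of $(q_k)$ tends to some $q\ne p$, then $p+\alpha_i$ and $q+\alpha_i$ are linearly dependent for each $i$. Both vectors $p+\alpha_i$ then lie in $\mathbb R(q-p)$. If along a subsequence $|q_k|\to\infty$ and $q_k/|q_k|\to\nu$, then $\nu\in N_1(x)\cap N_2(x)$, and both vectors $p+\alpha_i$ lie in $\mathbb R\nu$. Each case contradicts independence, so $q_k\to p$.

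Finally, if $\alpha_1,\alpha_2,\alpha_3$ are not collinear, then for every $p$ two of the vectors $p+\alpha_i$ are independent. □

The next proposition supplies all the counterexamples we shall need.

**Proposition 2.2.** *Let $L$ be a line which is not contained in the closure of $S$.*

(i) *If $S\subset L$, there is an $S$-quasiconvex $C^1$ function on $\mathbb R^n$ which is nowhere twice differentiable.*

(ii) *If $S\subset L\cup\{\beta\}$ for some point $\beta$, there is a continuous $S$-quasimonotone map $\mathbb R^n\to\mathbb R^n$ which is nowhere calm.*

**Proof.** We use a classical property of lacunary series. Let $W(s)=\sum_{k\ge1}\operatorname{Re}(c_ke^{i4^ks})$ with $\sum|c_k|<\infty$, and let $j\in\{1,2\}$. If $P$ is a polynomial of degree less than $j$, then
$$W(s)=P(s)+O(|s-s_0|^j)\ \text{ near some } s_0\quad\Longrightarrow\quad c_k=O(4^{-jk}).\tag{2.1}$$
Indeed, the estimate on the left extends to all of $\mathbb R$, since $W$ is bounded. Take a Schwartz function $\varphi$ such that $\int\varphi(t)e^{i\lambda t}dt$ equals $1$ at $\lambda=1$ and vanishes outside $]1/2,2[$. Then $\int(W-P)(s_0+4^{-k}t)\varphi(t)\,dt$ has modulus $|c_k|/2$ and is $O(4^{-jk})$.

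Write $L=\gamma+\mathbb Re$ with $|e|=1$. We choose $\gamma$ and $\varepsilon>0$ so that $|\lambda|>2\varepsilon$ whenever $\gamma+\lambda e\in S$.

(i) Let $W(s)=\sum_{k\ge1}8^{-k}\sin(4^ks)$, a $C^1$ function with $|W'|\le1$, and let $f(x)=\varepsilon W(\langle e,x\rangle)-\langle\gamma,x\rangle$. For $\alpha\in S$, the function $f+\alpha$ is a monotone function of $\langle e,x\rangle$, hence quasiconvex. By (2.1) with $j=2$, $f$ is nowhere twice differentiable.

(ii) We may assume $\beta\notin L$, so that $e$ and $m=\gamma-\beta$ are independent. Put
$$H(\tau,s)=\varepsilon\sqrt{1+\tau^2}+\delta\,\psi(\tau)\sum_{k\ge1}6^{-k}\sin(2^k\tau+4^ks),\qquad\psi(\tau)=(1+\tau^2)^{-3/2}.$$
This function is $C^1$, and $C^2$ in $\tau$. Note that $\psi$ is the second derivative of $\sqrt{1+\tau^2}$ and that $|\psi'|+|\psi''|\le C\psi$. So for small $\delta>0$ we have
$$H_{\tau\tau}\ge0,\qquad|H_\tau|\le2\varepsilon,\qquad|H_s|\le1/2 .$$
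The equation $s=t+H(\tau,s)$ then defines a $C^1$ function $s=G(\tau,t)$ on $\mathbb R^2$, with $2/3\le G_t\le2$ and $G_\tau=H_\tau G_t$. Its sublevel sets $\{G\le s\}=\{(\tau,t)\mid t+H(\tau,s)\le s\}$ are convex. Define
$$A(x)=H_\tau\big(\tau,G(\tau,t)\big)\,e-\gamma,\qquad\text{where }\tau=\langle e,x\rangle,\quad t=-\langle m,x\rangle .$$
For $\alpha\in S\cap L$, the map $A+\alpha$ is a multiple of $e$ with a coefficient of constant sign, hence quasimonotone. The map $A+\beta=H_\tau e-m$ is at each point a positive multiple of the gradient of the quasiconvex function $x\mapsto G(\tau,t)$. It is therefore quasimonotone too.

For fixed $\tau$, the function $H_\tau(\tau,\cdot)$ is a constant plus a lacunary series with $|c_k|\ge\delta\psi(\tau)3^{-k}$. By (2.1) with $j=1$, it is nowhere calm. Since $G(\tau,\cdot)$ is bi-Lipschitz, $A$ is nowhere calm. □

**Remark 2.3.** No bounded set $S$ forces convexity, even locally. Write $x=(x',x_n)$. Let $f(x)=|x'|^2-x_n^2+Kx_n$ on the closed unit ball, and $f=+\infty$ elsewhere. For $\alpha\in S$, the function $f+\alpha$ is convex along the chords whose direction $d$ satisfies $|d_n|\le|d'|$. If $K$ is large, it is monotone along all other chords. Thus $f$ is $S$-quasiconvex.

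## 3. Calmness estimates

Fix an exponent $1<s<n/(n-1)$. For a map $g$ defined near the origin and $k\in\{0,1\}$, put
$$\|g\|_r=\Big(\frac1{|B_r|}\int_{B_r}|g|^s\Big)^{1/s},\qquad[g]_{k,r}=\min\{\|g-P\|_r\mid P\text{ a polynomial map of degree}\le k\}.$$
The Clarke subdifferential of a lower semicontinuous function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is denoted by $\partial f$. We shall use the following known results.

(a) The function $f$ is quasiconvex if and only if $\partial f$ is quasimonotone [4, Theorem 4.1], and $\partial(f+\alpha)=\partial f+\alpha$. If $f$ is quasiconvex, it is Fréchet differentiable at almost every interior point of $\operatorname{dom}f$ [10, 8]. At such a point, $\nabla f(x)\in\partial f(x)$.

(b) If $f$ is finite and $\partial f$ is bounded on an open ball, then $f$ is Lipschitz there, by Zagrodny's mean value theorem [21]. On that ball the following hold [9]. The set $\partial f(x)$ is the convex hull of the limits of gradients $\nabla f(x_k)$ with $x_k\to x$. It contains $\nabla\varphi(x)$ whenever $\varphi$ is $C^1$ and $f-\varphi$ has a local maximum at $x$. The derivative of $t\mapsto f(x+td)$, where it exists, belongs to $\langle\partial f(x+td),d\rangle$.

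(c) An operator which is bounded and has nonempty values on an open set is differentiable at almost every point of that set at which it is calm. For real functions this is Stepanov's theorem [11, 3.1.9]. In general, apply that theorem to the supremum and to the infimum of each coordinate over $A(y)$. These two functions are ordered and agree at points of calmness, so their derivatives agree there whenever both exist.

(d) Let $\Gamma$ be the fundamental solution of the Laplacian, $\mu$ a finite measure, and $g=\partial_l\Gamma*\mu$. For almost every $x$ there is a constant $b$ such that $\|g(x+\cdot)-b\|_r=O(r)$. This is contained in Alberti-Bianchini-Crippa [1, Theorem 3.4].

(e) Let $f$ be continuous on an open set, and let $\Lambda\ge1$. Assume that, whenever $\varphi$ is $C^2$ and $f-\varphi$ has a local maximum at $x$, the negative and positive parts of $H=D^2\varphi(x)$ satisfy $\operatorname{tr}H^-\le\Lambda\operatorname{tr}H^+$. Then for almost every $x$ there are $p$ and $M$ such that
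$$f(y)\le f(x)+\langle p,y-x\rangle+M|y-x|^2\quad\text{for }y\text{ near }x.$$
This follows from Lin's estimate [16], in the form given by Armstrong-Silvestre-Smart [3, Proposition 3.1], applied to $-f$.

We also record two elementary facts. First, let $\phi\ge0$ be bounded on compact subsets of $]0,r_0]$, and let $0<\theta<1$ and $\tau>0$. By iteration,
$$\phi(\theta r)\le\tfrac12\theta^\tau\phi(r)+Cr^\tau\ \text{ for all }r\le r_0\quad\Longrightarrow\quad\phi(r)=O(r^\tau).\tag{3.1}$$
Second, if $m_1,m_2$ are linearly independent, then
$$|b|\le C\big(\operatorname{dist}(b,\mathbb Rm_1)+\operatorname{dist}(b,\mathbb Rm_2)\big)\qquad\text{for all }b\in\mathbb R^n.\tag{3.2}$$

The first lemma extracts from quasimonotonicity an inequality in divergence form.

**Lemma 3.1.** *Let $T$ be a measurable quasimonotone map on an open set $U$. Let $e,m\in\mathbb R^n$ be such that $\langle T,m\rangle>0$ and $h=\langle T,e\rangle/\langle T,m\rangle$ is bounded on $U$. Then, in the sense of distributions,*
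$$\operatorname{div}\big(h\,e-\tfrac12h^2m\big)\ge0 .$$

**Proof.** For $\lambda\in\mathbb R$, let $d=e-\lambda m$ and let $\chi_\lambda$ be the characteristic function of $\{h>\lambda\}$. The sign of $\langle T,d\rangle$ is that of $h-\lambda$. So $h(x)>\lambda$ implies $h(x+td)\ge\lambda$ whenever $t>0$ and $x+td\in U$.

For all but countably many $\lambda$, the set $\{h=\lambda\}$ is null. For these $\lambda$ and each $t>0$, we get $\chi_\lambda(x+td)\ge\chi_\lambda(x)$ for almost every $x\in U\cap(U-td)$. Hence $\operatorname{div}(\chi_\lambda(e-\lambda m))\ge0$. It remains to integrate over $\lambda\in[-M,M]$, where $|h|\le M$, using
$$\int_{-M}^M\chi_\lambda\,d\lambda=h+M,\qquad\int_{-M}^M\lambda\chi_\lambda\,d\lambda=\tfrac12(h^2-M^2).\qquad\square$$

The next two lemmas concern an operator $A$ and a point $x$ subject to the following condition.

(H) *$A$ is $\{\alpha_1,\alpha_2,\alpha_3\}$-quasimonotone, has nonempty values near $x$, and is continuous at $x$. Its value $p$ at $x$ is such that $p+\alpha_1$, $p+\alpha_2$, $p+\alpha_3$ are pairwise linearly independent.*

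Under (H), Proposition 2.1 shows that $A$ is continuous almost everywhere near $x$. Hence any selection $a$ of $A$ is measurable near $x$, and $A=\{a\}$ almost everywhere there.

Moreover, a nonzero quadratic form cannot vanish on three distinct hyperplanes, since it would then have three non-proportional linear factors. So there are unit vectors $e_1,\dots,e_N$, with $N=n(n+1)/2$, such that
$$\begin{gathered}\text{each }e_j\text{ is orthogonal to one of the }p+\alpha_i,\\ \text{and the }e_j\otimes e_j\text{ form a basis of the symmetric matrices.}\end{gathered}\tag{3.3}$$

**Lemma 3.2.** *Assume* (H) *at the origin, and let $a$ be a selection of $A$. If $[a]_{0,r}=O(r^\tau)$ for some $0<\tau\le1$, then $\omega(r)=O(r^\tau)$.*

**Proof.** Replacing $A$ by $A-p$ and $\alpha_i$ by $m_i=p+\alpha_i$, we may assume $p=0$. The means of $a$ on $B_r$ and $B_{r/2}$ differ by $O(r^\tau)$, and they tend to $0$ with $r$. Hence $\|a\|_r=O(r^\tau)$. By (3.1), it suffices to prove that for small $r$
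$$\omega(r)\le\tfrac14\omega(2r)+C\|a\|_{2r}.\tag{3.4}$$

Let $m_-$ and $m_+$ be the smallest and the largest of the $|m_i|$. Take $r$ so small that the preceding observations apply on $B_{2r}$ and that $\bar\omega:=\omega(2r)\le m_-/4$. We may assume $\omega(r)>\bar\omega/4$. We shall spread one large value of $A$ over a fixed proportion of $B_{2r}$.

Let $D=\{\pm e_1,\dots,\pm e_N\}$, and let $V$ be a subspace spanned by fewer than $n$ elements of $D$. Then $D\setminus V$ spans $\mathbb R^n$. Otherwise a product of two nonzero linear forms would vanish on $D$, contrary to (3.3). As there are finitely many such $V$, there is $\kappa\in\,]0,1]$ such that
$$\max_{\xi\in D\setminus V}\langle q,\xi\rangle\ge\kappa|q|\qquad\text{for all such }V\text{ and all }q\in\mathbb R^n.$$
Put
$$\delta_k=\frac14\Big(\frac\kappa4\Big)^k,\qquad\rho=\frac r{4n},\qquad\eta=\frac{\rho\bar\omega}{m_-},\qquad c_1=\frac{\delta_nm_-}{2m_+}<\frac12,$$
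and, for $0\le k\le n$,
$$G_k=\{y\in B_{r+kr/n}\mid|q|\ge\delta_k\bar\omega\text{ for some }q\in A(y)\},\qquad F_k=\{y\mid B_{c_1\eta}(y)\subset G_k\}.$$
The set $G_0$ is not empty. We claim that, for $k<n$, $y\in G_k$ and $V$ as above, there is $\xi\in D\setminus V$ such that
$$\operatorname{dist}(y+t\xi,F_{k+1})<\eta\qquad\text{for all }t\in[\rho,2\rho].\tag{3.5}$$

To see this, choose $q\in A(y)$ and $\xi\in D\setminus V$ with $\langle q,\xi\rangle\ge\sigma:=\kappa\delta_k\bar\omega$. Let $m$ be one of the $m_i$ orthogonal to $\xi$, and put $d_0=\xi-\sigma m/(2|m|^2)$. Every $d$ with $|d-d_0|<\sigma/(8|m|)$ satisfies
$$-\tfrac58\sigma<\langle m,d\rangle<-\tfrac38\sigma,\qquad|d-\xi|\le\sigma/|m|,\qquad|d|\le\tfrac32 .$$
Since $|q|\le\bar\omega\le|m|/4$, it follows that
$$\langle q+m,d\rangle\ge\sigma-\tfrac14\sigma-\tfrac58\sigma>0.$$
Let $t\in[\rho,2\rho]$. The point $y+td$ lies in $B_{r+(k+1)r/n}$, and any $q'\in A(y+td)$ satisfies $\langle q'+m,d\rangle\ge0$ by quasimonotonicity. Hence $|q'|\ge\sigma/4=\delta_{k+1}\bar\omega$. So $G_{k+1}$ contains the ball of center $y+td_0$ and radius $\rho\sigma/(8|m|)\ge c_1\eta$. Thus $y+td_0\in F_{k+1}$. Since $t|d_0-\xi|<\eta$, the claim is proved.

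Fix $y_0\in G_0$. We construct linearly independent $\xi_1,\dots,\xi_n\in D$ such that, for $1\le k\le n$, the open set
$$T_k=\Big\{t\in\mathbb R^k\ \Big|\ \operatorname{dist}\Big(y_0+\sum_{i\le k}t_i\xi_i,\,F_k\Big)<k\eta\Big\}$$
has measure at least $(\rho/2N)^k$. For $k=1$, use (3.5) with $V=\{0\}$. Suppose that $\xi_1,\dots,\xi_k$ have been found, with $k<n$. For each $t\in T_k$, choose $y\in F_k\subset G_k$ at distance less than $k\eta$ from $y_0+\sum t_i\xi_i$. Let $\xi(t)$ be given by (3.5) for this $y$ and $V=\operatorname{span}(\xi_1,\dots,\xi_k)$. Some value $\xi_{k+1}$ is taken by $\xi(t)$ on a set $T'$ of outer measure at least $|T_k|/2N$. The open set $T_{k+1}$ contains $T'\times[\rho,2\rho]$, so Fubini's theorem completes the induction.

The case $k=n$ shows that the $n\eta$-neighborhood of $F_n$ has measure at least $c\rho^n$. Take a maximal $\eta$-separated subset of $F_n$, with $J$ points. The balls of radius $(n+1)\eta$ around these points cover that neighborhood, so $J\eta^n\ge c\rho^n$. The balls of radius $c_1\eta$ around them are disjoint and contained in $G_n$. Therefore $|a|\ge\delta_n\bar\omega$ on a subset of $B_{2r}$ of measure at least $cr^n$, where $c$ does not depend on $r$. This gives $\|a\|_{2r}\ge c\bar\omega$, and (3.4) follows. □

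**Lemma 3.3.** *Assume* (H) *at $x_0$. Then $A$ is calm at almost every point of a neighborhood of $x_0$.*

**Proof.** *Step 1: the measures.* Let $A(x_0)=\{p_0\}$, and take $e_1,\dots,e_N$ as in (3.3). Choose $\beta_j\in\{\alpha_1,\alpha_2,\alpha_3\}$ so that $m_j=p_0+\beta_j$ is orthogonal to $e_j$. For $p$ near $p_0$, put
$$h_j(p)=\frac{\langle p+\beta_j,e_j\rangle}{\langle p+\beta_j,m_j\rangle},\qquad\Phi_j(p)=h_j(p)e_j-\tfrac12h_j(p)^2m_j .$$
Differentiation gives
$$D\Phi_j(p)=\frac{\xi_j\otimes\xi_j}{\langle p+\beta_j,m_j\rangle},\qquad\text{where }\xi_j=e_j-h_j(p)m_j .$$
Note that $h_j(p_0)=0$. So there is a closed ball $P$ around $p_0$ on which the denominators are positive, the $D\Phi_j(p)$ form a basis of the symmetric matrices, and the $p+\alpha_i$ are pairwise independent.

Let $U$ be an open ball around $x_0$ such that $\emptyset\ne A(y)\subset P$ for all $y$ in a neighborhood of $\overline U$. Let $a$ be a selection of $A$ there. By Lemma 3.1, the restriction $\mu_j$ of $\operatorname{div}\Phi_j(a)$ to $U$ is a finite nonnegative measure.

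Almost every $x\in U$ is a point of continuity of $A$ at which (d) holds for all the functions $\partial_l\Gamma*\mu_j$. We fix such a point, move it to the origin, and prove that $A$ is calm there. Observe that (H) holds at this point.

*Step 2: an elliptic system.* Put $p=a(0)$ and $u=a-p$. Let $R=(\Psi_j(u))_{j\le N}$, where
$$\Psi_j(b)=\Phi_j(p+b)-\Phi_j(p)-D\Phi_j(p)b .$$
We have $|\Psi_j(b)-\Psi_j(b')|\le C\max(|b|,|b'|)\,|b-b'|$ on $P-p$. Taking for $b'$ the mean of $u$ on $B_r$, we obtain
$$[R]_{0,r}\le C\,\omega(r)\,[u]_{0,r}.\tag{3.6}$$

Let $\mathcal Eu$ be the symmetric part of the distributional derivative of $u$. Since $D\Phi_j(p)$ is symmetric,
$$\operatorname{tr}\big(D\Phi_j(p)\,\mathcal Eu\big)=\mu_j-\operatorname{div}\Psi_j(u)\qquad\text{in }U,\quad j=1,\dots,N .$$
Every entry of $\mathcal Eu$ is therefore a linear combination, with constant coefficients, of the right-hand sides. We insert these expressions in the identity
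$$\Delta u_k=\sum_l\big(2\partial_l(\mathcal Eu)_{kl}-\partial_k(\mathcal Eu)_{ll}\big)$$
and use $\partial_l\mu_j=\Delta(\partial_l\Gamma*\mu_j)$. This gives a decomposition
$$u=v+w,\qquad\|v\|_r=O(r),\qquad\Delta w=\mathcal LR\ \text{ in }U.\tag{3.7}$$
Here $\mathcal L$ is a homogeneous second-order operator with constant coefficients. The components of $v$ are linear combinations of the $\partial_l\Gamma*\mu_j$, from which the constants given by (d) have been subtracted.

Let $B_r\subset U$, and let $R_0$ be a constant with $\|R-R_0\|_r=[R]_{0,r}$. By the Calderón-Zygmund inequality, the map $z=\mathcal L\big(\Gamma*((R-R_0)1_{B_r})\big)$ satisfies $\|z\|_r\le C[R]_{0,r}$. The map $w-z$ is harmonic in $B_r$. So the interior estimates for harmonic functions give, for $k\in\{0,1\}$ and $0<\theta\le1/2$,
$$[w]_{k,\theta r}\le C\theta^{k+1}[w]_{k,r}+C\theta^{-n}[R]_{0,r},\tag{3.8}$$
with $C$ independent of $r$ and $\theta$.

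*Step 3: two iterations.* By (3.6) and (3.7), $[R]_{0,r}\le C\omega(r)([w]_{0,r}+r)$. In (3.8) with $k=0$, take first $\theta$ small and then $r$ small. Since $\omega(r)\to0$, we get
$$[w]_{0,\theta r}\le\tfrac12\theta^{3/4}[w]_{0,r}+Cr .$$
By (3.1) and (3.7), $[u]_{0,r}=O(r^{3/4})$. Lemma 3.2 gives $\omega(r)=O(r^{3/4})$, and then (3.6) gives $[R]_{0,r}=O(r^{3/2})$.

Now (3.8) with $k=1$ and a small $\theta$ yields $[w]_{1,r}=O(r^{3/2})$, again by (3.1). The gradients of the best affine approximations of $w$ on $B_r$ and $B_{r/2}$ thus differ by $O(r^{1/2})$. Hence these gradients stay bounded along dyadic radii, and $[w]_{0,r}=O(r)$. By (3.7), $[u]_{0,r}=O(r)$. A last application of Lemma 3.2 gives $\omega(r)=O(r)$. □

In two situations, two independent directions can replace the three required in (H). The first is that of a set on which the operator takes a fixed value.

**Lemma 3.4.** *Let $A$ be $\{\alpha_1,\alpha_2\}$-quasimonotone with closed graph. Let $p$ be such that $p+\alpha_1$, $p+\alpha_2$ are linearly independent. Then $A$ is calm at almost every point of $E=\{x\mid p\in A(x)\}$.*

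**Proof.** Fix $i\in\{1,2\}$. Choose orthonormal coordinates $x=(x',x_n)$ in which $m=p+\alpha_i$ equals $(0,|m|)$. Let $E_t=\{x'\mid(x',t)\in E\}$. For each open ball $Q\subset\mathbb R^{n-1}$ with rational center and radius, the set $I_Q=\{t\mid E_t\cap Q\ne\emptyset\}$ is $\sigma$-compact, since $E$ is closed.

By Proposition 2.1 and the theorems of Lebesgue and Fubini, almost every $x=(x',t)\in E$ has three properties: $A$ is continuous at $x$, the point $x'$ is a density point of $E_t$, and $t$ is a density point of every $I_Q$ which contains it.

Fix such an $x$. Being a density point, $x'$ is interior to the convex hull of $E_t$. So there are $c>0$ and finitely many rational balls $Q_j$ meeting $E_t$ such that, for each $b\in\mathbb R^{n-1}$, some $j$ satisfies
$$\langle b,z'-x'\rangle\ge c|b|\qquad\text{for all }z'\in Q_j .$$
For small $r$, each $I_{Q_j}$ meets $]t-2r,t-r[$.

Let $y\in B_r(x)$ and $q\in A(y)$, and write $q+\alpha_i=(b,b_n)$. Take $j$ as above, and $z\in E$ with $z'\in Q_j$ and $z_n\in\,]t-2r,t-r[$. Then $0<y_n-z_n<3r$, so $\langle m,y-z\rangle>0$. Quasimonotonicity gives $\langle q+\alpha_i,y-z\rangle\ge0$, whence
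$$(c-r)|b|\le\langle b,z'-y'\rangle\le3r|b_n| .$$
As $A$ is bounded near $x$, we get $\operatorname{dist}(q-p,\mathbb Rm)=|b|\le Cr$. Doing this for $i=1,2$, we conclude by (3.2). □

The second situation is that of a subdifferential.

**Lemma 3.5.** *Let $f$ be lower semicontinuous and $\{\alpha_1,\alpha_2\}$-quasiconvex. Let $x_0$ be an interior point of $\operatorname{dom}f$ at which $\partial f$ is continuous, with value $p_0$. If $p_0+\alpha_1$, $p_0+\alpha_2$ are linearly independent, then $\partial f$ is calm at almost every point of a neighborhood of $x_0$.*

**Proof.** Let $P$ be a closed ball around $p_0$ on which $p+\alpha_1$, $p+\alpha_2$ remain independent. Let $U\subset\operatorname{dom}f$ be an open ball around $x_0$ with $\partial f(U)\subset P$. By (b), $f$ is Lipschitz on $U$.

We first check the assumption of (e). Suppose that $f-\varphi$ has a local maximum at $x\in U$. Put $p=\nabla\varphi(x)$ and $H=D^2\varphi(x)$, so that $p\in P$ by (b). If $\xi\perp p+\alpha_i$ and $\langle H\xi,\xi\rangle<0$, then $f+\alpha_i$ is strictly smaller at both points $x\pm t\xi$ than at $x$, for small $t>0$. This contradicts quasiconvexity. Hence $H$ is nonnegative on both hyperplanes $(p+\alpha_i)^\perp$.

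A negative semidefinite matrix with this property is zero, since its kernel contains both hyperplanes. Thus $\operatorname{tr}H^+>0$ on the compact set of pairs $(p,H)$ such that $p\in P$, $|H|=1$ and $H$ is nonnegative on both hyperplanes. The required constant $\Lambda$ therefore exists.

By (e), at almost every point of $U$ the function $f$ is differentiable and touched from above by a paraboloid. Move such a point to the origin, and put
$$p=\nabla f(0),\qquad u=f-f(0)-\langle p,\cdot\rangle,\qquad m_i=p+\alpha_i,\qquad g_i=u+\langle m_i,\cdot\rangle .$$
The functions $g_i$ are quasiconvex, and $u(y)\le M|y|^2$ near $0$ for some $M>0$.

We next bound $u$ from below. Since $m_1,m_2$ are independent, there is $C_0$ such that, for all $y$ and all $\sigma\in[0,|y|]$, some $z$ satisfies
$$\langle m_2,z\rangle=\sigma,\qquad\langle m_1,y-z\rangle=2\sigma,\qquad\max(|z|,|2z-y|)\le C_0|y| .$$
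For small $y\ne0$, take $\sigma=(MC_0^2+1)|y|^2$. Then $u(-z)<\sigma$ and $u(2z-y)<\sigma$. As $g_2(-z)<0=g_2(0)$, quasiconvexity gives $g_2(z)\ge0$, that is, $u(z)\ge-\sigma$. Consequently
$$g_1(2z-y)-g_1(z)=u(2z-y)-u(z)-2\sigma<0 .$$
Since $z$ is the midpoint of $y$ and $2z-y$, it follows that $g_1(y)\ge g_1(z)$, and so $u(y)\ge-3\sigma$. We have proved that $|u(y)|\le M'|y|^2$ near $0$, for some $M'>0$.

Finally, let $y$ be a point of differentiability with $r=|y|>0$ small, and put $b=\nabla u(y)$. Given a unit vector $\xi\perp m_i$, let
$$z=y+r\xi-11M'r^2m_i/|m_i|^2 .$$
Then $|z|\le3r$, so $g_i(z)-g_i(y)\le(9+1-11)M'r^2<0$. By quasiconvexity, $\langle b+m_i,z-y\rangle\le0$. As $b$ is bounded, this gives $\langle b,\xi\rangle\le Cr$. By (3.2), $|\nabla f(y)-p|\le C|y|$. The description of $\partial f$ in (b) now shows that $\partial f$ is calm at $0$. □

**Remark 3.6.** The integration over level sets in Lemma 3.1 is borrowed from the kinetic formulation of conservation laws of Lions-Perthame-Tadmor [17]. Potentials of measures were used for maps of bounded deformation by Hajłasz [13] and in [1]. In Lemma 3.3 they are combined with the usual Campanato iteration to absorb the nonlinear term. The plan of Lemma 3.5 is the one followed by Hirsch [14] for rank-one convex functions: an upper paraboloid from Lin's estimate, a lower one by reflection, then a gradient bound. There the function is convex along fixed directions, which is not assumed here.

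## 4. The characterizations

We begin with operators.

**Theorem 4.1.** *Let $S\subset\mathbb R^n$, $n\ge2$. The following are equivalent.*

(i) *For every $S$-quasimonotone operator $A$ and every open set $\Omega$ in which $\operatorname{dom}A$ is dense, $A$ is differentiable at almost every point of $\Omega\cap\operatorname{dom}A$.*

(ii) *Every continuous $S$-quasimonotone map $\mathbb R^n\to\mathbb R^n$ is differentiable at some point.*

(iii) *Either $S$ contains four points no three of which are collinear, or the closure of $S$ contains a line.*

**Proof.** Clearly (i) implies (ii).

Suppose that (iii) fails. We check that $S$ lies in the union of a line and a point. This is clear if $S$ is collinear, so let $\alpha,\beta,\gamma\in S$ form a triangle. Every other point of $S$ lies on one of its three side lines. Suppose that two other points $\delta,\delta'$ lie on different side lines, say $\alpha\beta$ and $\alpha\gamma$. Then no three of $\beta,\gamma,\delta,\delta'$ are collinear, a contradiction. So all the other points lie on one side line, as required. Proposition 2.2 (ii) now shows that (ii) fails.

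It remains to derive (i) from each alternative in (iii).

*First case: $S$ contains $\alpha_1,\dots,\alpha_4$, no three of which are collinear.* Call $p$ *regular* if three of the vectors $p+\alpha_i$ are pairwise independent. If one of the four vectors is zero, the other three are pairwise independent. If none is zero, each line through the origin contains at most two of them. So $p$ is regular unless the four vectors lie, two by two, on two lines through the origin. In that event $-p$ is the intersection point of the lines $\alpha_i\alpha_j$ and $\alpha_k\alpha_l$, for one of the three pairings of the indices. Hence at most three values $p$ are not regular, and for each of them two of the $p+\alpha_i$ are independent.

We may assume that $A$ has closed graph, because differentiability of the closure at a point of $\operatorname{dom}A$ implies that of $A$. By Proposition 2.1, $A$ is continuous at almost every point of its domain. Each point of continuity in $\Omega$ is the center of a ball $U\subset\Omega$ on which $A$ is bounded. By density and closedness, $A$ has nonempty values on $U$. Countably many such balls cover these points. In view of (c), it suffices to show that $A$ is calm almost everywhere in each $U$.

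Almost every point of $U$ is a point of continuity. Those at which the value is regular satisfy (H). By Lemma 3.3, they are covered by countably many open sets in which $A$ is calm almost everywhere. The others lie in at most three sets $\{x\mid p\in A(x)\}$, to which Lemma 3.4 applies. This proves (i).

*Second case: the closure of $S$ contains a line $L$, of direction $e$.* Then $A$ is $L$-quasimonotone. Let $p\in A(x)$ and $q\in A(y)$. If $\langle e,y-x\rangle\ne0$, then
$$\langle q-p,y-x\rangle\ge0,\tag{4.1}$$
since otherwise some $\alpha\in L$ would satisfy $\langle p+\alpha,y-x\rangle>0>\langle q+\alpha,y-x\rangle$.

Now let $x,y$ belong to an open ball $U\subset\Omega$, with $\langle e,y-x\rangle=0$, and let $z$ be their midpoint. Choose $x_0,\dots,x_n\in\operatorname{dom}A$ whose convex hull contains $z$ in its interior. Choose $z_k\to z$ and $q_k\in A(z_k)$ such that $\langle e,z_k\rangle$ differs from $\langle e,x\rangle$ and from all the $\langle e,x_j\rangle$. By (4.1), the numbers $\langle q_k,x_j-z_k\rangle$ are bounded above, so $(q_k)$ is bounded. Again by (4.1), a cluster point $\bar q$ satisfies
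$$\langle\bar q-p,z-x\rangle\ge0\qquad\text{and}\qquad\langle q-\bar q,y-z\rangle\ge0.$$
Adding these inequalities gives (4.1) for $x,y$.

Thus the restriction of $A$ to $U$ is monotone. Extend it to a maximal monotone operator. The domain of such an operator has the same interior as its closure, so it contains $U$. By Mignot's theorem, the extension is differentiable almost everywhere in $U$ (see [18] and [20, Chapter 12] for both facts). This gives (i). □

**Remark 4.2.** The second case is essentially the argument of Hadjisavvas [12], who considers convex domains. With only three non-collinear perturbations, the proof of the first case still gives differentiability at almost every $x\in\Omega\cap\operatorname{dom}A$ for which $-A(x)$ avoids the three side lines of the triangle. In the example of Proposition 2.2 (ii), $-A$ takes all its values in one of these lines.

For subdifferentials, Lemma 3.5 takes care of these lines, and one perturbation is saved.

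**Theorem 4.3.** *Let $S\subset\mathbb R^n$, $n\ge2$. The following are equivalent.*

(i) *For every lower semicontinuous $S$-quasiconvex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, at almost every point of $\operatorname{dom}f$ the operator $\partial f$ is differentiable and $f$ is twice differentiable.*

(ii) *Every $S$-quasiconvex $C^1$ function on $\mathbb R^n$ is twice differentiable at some point.*

(iii) *Either $S$ contains three non-collinear points, or the closure of $S$ contains a line.*

**Proof.** Clearly (i) implies (ii), and (ii) implies (iii) by Proposition 2.2 (i).

Assume (iii), and let $f$ be as in (i). The set $\operatorname{dom}f$ is convex, so it differs from its interior $\Omega$ by a null set. By (a), $\partial f$ is $S$-quasimonotone and has nonempty values almost everywhere in $\Omega$.

If the closure of $S$ contains a line, then $\partial f$ is differentiable almost everywhere in $\Omega$ by Theorem 4.1. Suppose instead that $S$ contains three non-collinear points $\alpha_i$. By Proposition 2.1, almost every $x_0\in\Omega$ is a point of continuity of $\partial f$. Whatever the value $p_0$ at $x_0$, two of the vectors $p_0+\alpha_i$ are independent. By Lemma 3.5, (b) and (c), $\partial f$ is differentiable almost everywhere in a neighborhood of $x_0$. Countably many of these neighborhoods cover almost all of $\Omega$.

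Finally, let $\partial f$ be differentiable at $x\in\Omega$, with value $p$ and derivative $M$. By (b), $f$ is Lipschitz near $x$, and integration along the segment $[x,x+d]$ gives
$$f(x+d)=f(x)+\langle p,d\rangle+\tfrac12\langle Md,d\rangle+o(|d|^2).\qquad\square$$

**Remark 4.4.** In particular, for $n\ge2$, every lower semicontinuous robustly quasiconvex function is twice differentiable almost everywhere in its domain. This fails for $n=1$, as is shown by $t\mapsto2t+W(t)$ with $W$ as in Proposition 2.2 (i).

The proof also describes what remains true with two perturbations. If $f$ is lower semicontinuous and both $f$ and $f+\alpha$ are quasiconvex, with $\alpha\ne0$, then $f$ is twice differentiable at almost every point where $\nabla f$ exists and is not a multiple of $\alpha$.
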